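\documentclass{amsart}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\lin}{\operatorname{in}}
\newcommand{\lout}{\operatorname{out}}
\newcommand{\Lin}{\ell^{\mathrm{in}}}
\newcommand{\Lout}{\ell^{\mathrm{out}}}

\begin{document}

\begin{abstract}
This paper extends the small-gain construction of control barrier functions of Jagtap, Swikir, and Zamani from safety to arbitrary $\omega$-regular specifications on the subsystems, and proves a converse. We grade the interconnection signals by finitely many levels and attach ranking functions to each local barrier function. The resulting stationary decentralized controllers enforce the specification in the given network. They also do so in every network assembled from copies of its subsystems, under any fair choice of wiring, delays, and update times. If the subsystems exchange finitely many values, such local functions exist if and only if each of these replicated networks can be controlled by some centralized, history-dependent policy. If they exchange bounded real signals, the same holds up to an arbitrarily small transmission error. The state sets, input sets, and transition maps are arbitrary. For finite subsystems given by tables, existence of the local functions is NP-complete. Two case studies give explicit certificates for liveness properties in networks of arbitrary size.
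\end{abstract}

\title[Compositional Control Barrier Functions and a Converse]{Compositional Control Barrier Functions for $\omega$-Regular Specifications, with a Converse for Replicated Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Control barrier functions certify controllers without a finite abstraction of the plant, but the cost of finding one grows quickly with the dimension. Jagtap, Swikir, and Zamani \cite[Theorem 5.5]{JSZ} showed that the search can be carried out subsystem by subsystem: if local barrier functions have gains satisfying a cyclic small-gain condition, their rescaled maximum is a control barrier function of the network. The conclusion of that theorem is a safety property. Co-B\"uchi specifications are treated in \cite{JSZ} by blocking paths of an automaton, which cannot show that a region is eventually left or repeatedly visited.

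The construction has since been extended to stochastic networks \cite{ALZ1,ALZ2}, where automata are again reduced to safety tasks. Other sufficient conditions for safety of networks use contracts \cite{Chen}, input-to-state safety gains \cite{LXH,WLJ}, or monotonicity \cite{AZJ}. For liveness, co-B\"uchi barrier certificates \cite{MTZ} and their compositional version \cite{GMZ} work with a bound on the number of visits to rejecting states, while control closure certificates \cite{MOZ} are functions of the whole system. The closest sufficient condition to ours is that of Dallal and Tabuada \cite{DT}, who used small-gain reasoning to compose controllers for persistence; see also \cite{KAS}. Converse small-gain theorems are available for stability \cite{NMW}. We are not aware of a result that identifies which $\omega$-regular control problems admit local barrier functions.

This work gives such a result. Each subsystem carries its own parity specification. We define local control barrier functions for these specifications and prove a composition theorem (Theorem \ref{thm:sound}) that contains \cite[Theorem 5.5]{JSZ} and needs no bound on the number of visits. Its conclusion also holds in all \emph{lifts} of the network. A lift consists of several copies of each subsystem, and an environment decides, subject to fairness, which copies move, which copies they read, and with what delay.

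Our main result (Theorem \ref{thm:converse}) is that this robustness characterizes the existence of local functions. They exist as soon as one lift of explicit size can be controlled in either of two ways:
\begin{itemize}
\item[(a)] by a centralized policy with unlimited memory, with asynchronous updates and no delays;
\item[(b)] by a decentralized policy with unlimited memory, with delays and arbitrary starting times but synchronous updates.
\end{itemize}
The converse is exact for finite output sets, and it loses an arbitrarily small transmission error for bounded output sets. Thus, in case (a), neither central coordination nor additional memory achieves more than local barrier functions do. The converse concerns lifts and is false for the single network (Example \ref{ex:copies}).

The proofs rest on writing a small-gain inequality and the local specification as a single parity condition. They borrow several known ideas. Our levels are a form of the nested boxes used for asynchronous iterations \cite{Ber}, for which converse convergence results go back to \cite{Tsi}. The rankings are variants of progress measures \cite{Jur}. The environment in case (a) keeps a latest appearance record \cite{GH}. Case (b) adapts the saturation and fixed-point arguments used to verify finite-state broadcast networks \cite{DSTZ,CMS}; safe local strategies for such networks are characterized by invariants in \cite{Mas}.

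\section{Notation and Preliminaries}
\subsection{Notation}
The symbols $\R$ and $\N$ stand for the real numbers and the non-negative integers, $[a;b]$ is an integer interval, and $\|\cdot\|$ is the infinity norm. We write $f:X\rightrightarrows Y$ for a map whose values are nonempty subsets of $Y$. By convention, $\max\emptyset=0$ and $\min\emptyset=\infty$.

\subsection{Interconnected Control Systems}
Fix a directed graph on $[1;N]$ without self-loops. Its edge set is $\E$, and $\E_i^-$ and $\E_i^+$ are the sets of edges entering and leaving $i$. Each edge $e$ comes with sets $Y_e\subseteq W_e\subseteq\R^{p_e}$ of values that can be sent and received.

\begin{definition}
A control subsystem $\sys_i$ consists of a state set $X_i$, a nonempty initial set $X_{i0}\subseteq X_i$, a nonempty input set $U_i$, output maps $h_e:X_i\to Y_e$ for $e\in\E_i^+$, and a transition map
\[
f_i:X_i\times U_i\times W_i\rightrightarrows X_i,\qquad W_i=\prod_{e\in\E_i^-}W_e .
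\]
The interconnected system $\sys$ evolves by $x_i(k+1)\in f_i(x_i(k),u_i(k),w_i(k))$, where the component of $w_i(k)$ on the edge $e=(j,i)$ is $h_e(x_j(k))$.
\end{definition}

Set-valued transition maps account for disturbances. No continuity or measurability is assumed or required of any map.

\subsection{Class of Specifications}
Each subsystem has a \emph{priority map} $c_i:X_i\to[0;d]$, where $d$ is even. An infinite sequence $x(0),x(1),\ldots$ in $X_i$ is \emph{accepting} if $\limsup_k c_i(x(k))$ is even.

This covers every $\omega$-regular property of the labels $\Lambda_i(x(k))$, for a map $\Lambda_i$ into a finite alphabet. Indeed, such a property is recognized by a deterministic parity automaton \cite{GTW}. We append the automaton state $q$ to the state of $\sys_i$, with the update $q^+=\delta(q,\Lambda_i(x))$. A stationary policy on the enlarged state set is then a hybrid controller for the plant. Co-B\"uchi specifications, including safety, use only the priorities $0$ and $1$.

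\begin{remark}
An automaton whose label is a function of all the local labels, as for the product regions in \cite{JSZ}, can be added as a further subsystem that reads these labels. Our results then apply to the enlarged network. In its lifts, the automaton is copied and delayed like any other subsystem.
\end{remark}

\subsection{Satisfaction of Specifications by Replicated Networks}
\begin{definition}\label{def:lift}
Let $n\ge1$ and $\eta\ge0$. The \emph{$(n,\eta)$-lift} of $\sys$ has $n$ copies of each $\sys_i$, called \emph{nodes of type $i$}. Each node builds a sequence of states, its \emph{local run}, whose last entry is its current state. An environment chooses the first entry in $X_{i0}$. Then, at each time $k\in\N$:
\begin{enumerate}
\item The environment chooses a set of \emph{active} nodes.
\item The controller chooses an input $u\in U_i$ for each active node of type $i$.
\item For each such node and each $e=(j,i)\in\E_i^-$, the environment chooses an entry $\tilde x$ already present in the local run of a node of type $j$, and a value $w_e\in W_e$ with $\|w_e-h_e(\tilde x)\|\le\eta$. We say that this entry is \emph{read}.
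\item For each such node, with current state $x$, the environment appends some $x'\in f_i(x,u,w)$ to its local run.
\end{enumerate}
A run of the lift is \emph{fair} if no entry of any local run is read infinitely often. It is \emph{delay-free} if only last entries are read. It is \emph{synchronous} if each node has a starting time, before which it is neither active nor read, and from which on it is always active.
\end{definition}

Entries are distinguished by their positions, so fairness only says that old data are eventually discarded. Every trajectory of $\sys$ is a fair, delay-free, synchronous run of the $(1,\eta)$-lift.

A \emph{centralized} policy chooses the inputs in step (2) as an arbitrary function of everything that has happened before. A \emph{decentralized} policy is a family $(\rho_i)_{i\in[1;N]}$, where each node of type $i$ applies $\rho_i$ to its own past states and internal inputs, including its current state. It is \emph{stationary} if it is given by maps $\mathbf u_i:X_i\to U_i$ of the current state. A policy \emph{enforces the specification} on a class of runs if, in every fair run of that class under the policy, all infinite local runs are accepting. If no class is named, all runs are meant.

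\subsection{Problem Definition}
\begin{problem}
Find conditions on the individual subsystems that yield controllers enforcing the specification in $\sys$ and in all its lifts, and that are satisfied whenever the specification can be enforced in all lifts.
\end{problem}

\section{Local Control Barrier Functions}
The subsystems share one object, which replaces the gains and scaling functions of \cite{JSZ}. A \emph{grading} of depth $L\in\N$ is a family $r$ of maps $r_e:Y_e\to[0;L]\cup\{\infty\}$, $e\in\E$. Given also $\eta\ge0$, define the levels of $x\in X_i$ and $w\in W_i$ by
\begin{align}
\lout_i(x)&=\max_{e\in\E_i^+}r_e(h_e(x)),\notag\\
\lin_i(w)&=\max_{e\in\E_i^-}\ \min\{r_e(y)\mid y\in Y_e,\ \|y-w_e\|\le\eta\}.\label{eq:in}
\end{align}
Values of level $\infty$ are meant never to be sent, and values of positive level only finitely often.

\begin{definition}\label{def:lcbf}
A \emph{local control barrier function} of $\sys_i$ for $(r,\eta)$ is a function $\B_i:X_i\to\R$ together with ordinal-valued \emph{rankings} $\V_{i,m}$, $m\in[1;L]$, and $\Rk_{i,p}$, $p\in[0;d]$ odd, defined on $K_i=\{x\mid\B_i(x)\le0\}$, with the following properties.
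\begin{itemize}
\item[(B1)] $X_{i0}\subseteq K_i$, and $\lout_i\le L$ on $K_i$.
\end{itemize}
For each $x\in K_i$ there is $\mathbf u_i(x)\in U_i$ such that, for all $w\in W_i$ with $\lin_i(w)\le L$ and all $x'\in f_i(x,\mathbf u_i(x),w)$:
\begin{itemize}
\item[(B2)] $\B_i(x')\le0$.
\item[(B3)] If $m\in[1;L]$ and $\lin_i(w)\le m$, then $\V_{i,m}(x')\le\V_{i,m}(x)$. The inequality is strict if also $\lout_i(x)\ge m$.
\item[(B4)] If $\lin_i(w)=\lout_i(x)=0$ and $p\ge c_i(x)$ is odd, then $\Rk_{i,p}(x')\le\Rk_{i,p}(x)$. The inequality is strict if also $p=c_i(x)$.
\end{itemize}
\end{definition}

We extend $\mathbf u_i$ arbitrarily outside $K_i$. Each condition involves one step of one subsystem.

\begin{remark}
A non-negative real function may serve as a ranking if it drops by at least $1$ wherever strict decrease is required, since one can pass to its integer part. Proposition \ref{prop:finite} gives a robustness condition under which integer rankings always suffice.
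\end{remark}

The following lemma, in the spirit of \cite{DT}, produces (B1)--(B3) from one max-type inequality.

\begin{lemma}\label{lem:scalar}
Let $\lambda_i:X_i\to[0;L]\cup\{\infty\}$ be finite on $X_{i0}$ and satisfy $\lout_i\le\lambda_i$. Suppose that, for some $\mathbf u_i$,
\begin{equation}\label{eq:scalar}
\lambda_i(x')\le\max\{\lambda_i(x),\lin_i(w),1\}-1
\end{equation}
whenever $\lambda_i(x)$ and $\lin_i(w)$ are finite and $x'\in f_i(x,\mathbf u_i(x),w)$. Then \textup{(B1)--(B3)} hold with $\B_i$ the indicator function of $\{\lambda_i=\infty\}$ and $\V_{i,m}=\max\{\lambda_i-m+1,0\}$.
\end{lemma}
\begin{proof}
Conditions (B1) and (B2) are immediate. Let $m\ge1$ and $\lin_i(w)\le m$. If $\lambda_i(x)\ge m$, then $\lambda_i(x')<\lambda_i(x)$, so $\V_{i,m}$ decreases strictly. Otherwise $\lout_i(x)<m$ and $\V_{i,m}(x')=0$.
\end{proof}

\section{Compositional Construction of Control Barrier Functions}
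We first show that local functions for a common grading can always be composed.

\begin{theorem}\label{thm:sound}
Suppose that every $\sys_i$ has a local control barrier function for the same pair $(r,\eta)$. Then the stationary decentralized policy $(\mathbf u_i)$ has the following properties, for every $n\ge1$.
\begin{itemize}
\item[(i)] In every run of the $(n,\eta)$-lift, each node of type $i$ stays in $K_i$.
\item[(ii)] The policy enforces the specification in the $(n,\eta)$-lift, and hence in $\sys$.
\item[(iii)] In $\sys$, the function $\B(x)=\max_i\B_i(x_i)$ is non-positive on the initial states, and $\{\B\le0\}$ is invariant. If all priorities are $0$ or $1$, then
\[
\V(x)=\Big(\sum_i\V_{i,L}(x_i),\ \ldots,\ \sum_i\V_{i,1}(x_i),\ \sum_i\Rk_{i,1}(x_i)\Big)
\]
is lexicographically non-increasing on this set. It decreases strictly at each step from a state with $c_i(x_i)=1$ for some $i$.
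\end{itemize}
\end{theorem}

Sums of ordinals are natural (Hessenberg) sums, which are strictly increasing in each term.

\begin{proof}
(i) Initial states lie in $K_i$. If all entries produced so far lie in the respective sets $K_j$, then (B1) and \eqref{eq:in} give $\lin_i(w)\le L$ for every internal input the environment can supply. By (B2), the new entries lie in these sets too.

(ii) Fix a fair run. Let $P(m)$ be the statement that only finitely many entries, over all local runs, have output level above $m$. By fairness these entries are read finitely often. Hence $P(m)$ implies that all internal inputs have level at most $m$ from some time on.

By (i), $P(L)$ holds. Suppose $P(m)$ holds with $m\ge1$, and consider an infinite local run of type $i$. By (B3), $\V_{i,m}$ is eventually non-increasing along it, and from then on decreases strictly after each entry of output level at least $m$. Ordinals are well ordered, so there are finitely many such entries. As there are finitely many nodes, $P(m-1)$ follows.

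Thus $P(0)$ holds, and (B4) applies to all but finitely many steps of each infinite local run. If its largest recurring priority $p$ were odd, $\Rk_{i,p}$ would be eventually non-increasing and would decrease infinitely often. This is impossible.

(iii) The claims on $\B$ follow as in (i). Let $\B(x)\le0$ and $m_0=\max_i\lout_i(x_i)$. All internal inputs at $x$ have level at most $m_0$. If $m_0\ge1$, then by (B3) no $\V_{i,m}$ with $m\ge m_0$ increases, and some $\V_{i,m_0}$ decreases strictly. If $m_0=0$, no $\V_{i,m}$ increases, and (B4) gives the assertion through the last component.
\end{proof}

\begin{remark}\label{rem:jsz}
Theorem \ref{thm:sound} contains \cite[Theorem 5.5]{JSZ}. There the graph is complete, $\eta=0$, and $f_i$ is single-valued. Let $b_i$ be the rescaled local functions, denoted $\varphi_i^{-1}\circ\B_i$ there. The hypotheses of that theorem provide policies $\mathbf u_i$ and a class $\mathcal K_\infty$ function $\kappa$ below the identity such that
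\begin{equation}\label{eq:jsz}
b_i\big(f_i(x_i,\mathbf u_i(x_i),w_i)\big)\le\kappa\big(\max_jb_j(x_j)\big)
\end{equation}
for all states $x$ of $\sys$. Fix $\beta>0$ and $L\in\N$, and put
\[
\lambda_i(x)=\min\{m\in[0;L]\mid b_i(x)\le\kappa^{L-m}(\beta)\},\qquad
r_e(y)=\min\{\lambda_i(x)\mid h_e(x)=y\}
\]
for $e\in\E_i^+$. An internal input of level at most $m$ is produced by states with $\lambda_j\le m$, so \eqref{eq:jsz} implies \eqref{eq:scalar}. Take $X_{i0}=\{b_i\le\beta\}$ and all priorities zero. By Theorem \ref{thm:sound}, $\{\max_ib_i\le\beta\}$ is invariant for every $\beta>0$. Thus $\max_ib_i$ is non-increasing, which is the barrier property asserted in \cite{JSZ}. Its bounds on the initial and unsafe sets are immediate from the local ones.

The hypotheses of \cite{JSZ} also force all trajectories to converge to the origin. Definition \ref{def:lcbf} does not, and Section \ref{sec:rooms} uses it to certify sustained oscillations.
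\end{remark}

\section{Necessity of Local Control Barrier Functions}
The converse needs an assumption on the interconnection signals only.

\begin{assumption}\label{ass:cells}
For some $\varepsilon\ge0$, each $Y_e$ is partitioned into finitely many nonempty cells of diameter at most $\varepsilon$.
\end{assumption}

One can take $\varepsilon=0$ if the sets $Y_e$ are finite, and any $\varepsilon>0$ if they are bounded. A \emph{symbol} is a pair $(e,C)$, where $C$ is a cell of $Y_e$. Let $\Sigma$ be the set of symbols, $M=|\Sigma|$, and $M_i$ the number of symbols with $e\in\E_i^+$. A state $x\in X_i$ \emph{displays} $(e,C)$ if $e\in\E_i^+$ and $h_e(x)\in C$. Gradings that are constant on cells are identified with maps on $\Sigma$.

\begin{theorem}\label{thm:converse}
Let Assumption \ref{ass:cells} hold and let $\eta\ge0$. Suppose that one of the following is true.
\begin{itemize}
\item[(a)] For $n=(M+2)^{M+1}$, some centralized policy enforces the specification on the delay-free runs of the $(n,\eta+\varepsilon)$-lift.
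\item[(b)] For $n=2\max_iM_i+2$, some decentralized policy enforces the specification on the synchronous runs of the $(n,\eta+\varepsilon)$-lift.
\end{itemize}
Then there is a grading $r$ of depth at most $M$, constant on cells, such that every $\sys_i$ has a local control barrier function for $(r,\eta)$. If $X_i$ is finite, its rankings can be chosen with values in $[0;|X_i|-1]$.
\end{theorem}

Neither bound depends on the state sets or the specifications, and the bound in (b) involves only the outputs of one subsystem. Before proving the theorem, we record the resulting characterization.

\begin{corollary}\label{cor:equiv}
Consider the following statements about $\eta\ge0$.
\begin{itemize}
\item[(i)] For some grading $r$, all subsystems have local control barrier functions for $(r,\eta)$.
\item[(ii)] One stationary decentralized policy enforces the specification in the $(n,\eta)$-lift for all $n$.
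\item[(iii)] For each $n$, some centralized policy enforces it on the delay-free runs of the $(n,\eta)$-lift.
\item[(iv)] For each $n$, some decentralized policy enforces it on the synchronous runs of the $(n,\eta)$-lift.
\end{itemize}
If all $Y_e$ are finite, these statements are equivalent. If all $Y_e$ are bounded and one statement holds for some $\eta>0$, then all four hold for every $\eta'\in[0,\eta)$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:sound}, (i) implies (ii), which implies (iii) and (iv). In the finite case apply Theorem \ref{thm:converse} with $\varepsilon=0$. In the bounded case apply it with $\eta'$ in place of $\eta$ and $\varepsilon=\eta-\eta'$.
\end{proof}

\subsection{Small-Gain Games}
A parity game is played by two players who move a token along a directed graph, with each vertex owned by one player and carrying one of finitely many priorities. A player who cannot move loses. An infinite play is won by the first player if the largest recurring priority is even. We use positional determinacy \cite{EJ,Zie}; see also \cite[Chapter 6]{GTW}: \emph{on an arbitrary graph, the vertices split into the winning regions of the two players, and each player has one strategy, depending only on the current vertex, that wins from every vertex of that player's region.}

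For a grading $r$ of depth $L$, define the game $G_i(r)$ as follows. At $x\in X_i$, the controller loses if $\lout_i(x)=\infty$, and otherwise chooses $u\in U_i$. The opponent chooses $w\in W_i$ with $\lin_i(w)\le L$ and $x'\in f_i(x,u,w)$, and loses if there is no such $w$. Play continues from $x'$. For an infinite play, put
\[
\Lin=\limsup_k\lin_i(w(k)),\qquad\Lout=\limsup_k\lout_i(x(k)).
\]
The controller wins this play if
\begin{equation}\label{eq:win}
\Lout<\Lin,\qquad\text{or}\qquad\Lout=\Lin=0\ \text{ and }\ (x(k))_{k\in\N}\text{ is accepting}.
\end{equation}
The first alternative says that the asymptotic gain of the subsystem is below the identity.

\begin{lemma}\label{lem:game}
If the controller wins $G_i(r)$ from every state in $X_{i0}$, then $\sys_i$ has a local control barrier function for $(r,\eta)$. If $X_i$ is finite, the rankings can be chosen smaller than $|X_i|$.
\end{lemma}
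\begin{proof}
Route each step through an intermediate vertex $(x,w,x')$. Give this vertex the priority $c_i(x)$ if $\lin_i(w)=\lout_i(x)=0$, and otherwise the priority
\[
d+\max\{2\lin_i(w),\,2\lout_i(x)+1\}.
\]
Give all other vertices priority $0$. If $\Lin=\Lout=0$, the largest recurring priority is $\limsup_kc_i(x(k))$. Otherwise it is $d+\max\{2\Lin,2\Lout+1\}$, which is even exactly when $\Lout<\Lin$. So $G_i(r)$ is a parity game.

Let $K_i$ be the set of states from which the controller wins, $\mathbf u_i$ a positional strategy winning from all of them, and $\B_i$ the indicator function of $X_i\setminus K_i$. Then (B1) and (B2) hold.

To obtain the rankings, consider any directed graph with marked vertices in which no infinite path visits marked vertices infinitely often. Write $z'\prec z$ if some finite path from $z$ to $z'$ contains an edge leaving a marked vertex. This relation is well founded, so $V(z)=\sup\{V(z')+1\mid z'\prec z\}$ defines an ordinal. For an edge $z\to z'$, the relation $z''\prec z'$ implies $z''\prec z$, so $V(z')\le V(z)$. If $z$ is marked, then $z'\prec z$ and the inequality is strict. In a finite graph, $V$ is smaller than the number of vertices.

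For $m\in[1;L]$, take the vertex set $K_i$, with an edge $x\to x'$ if $x'\in f_i(x,\mathbf u_i(x),w)$ for some $w$ with $\lin_i(w)\le m$. Mark $x$ if $\lout_i(x)\ge m$. A path with infinitely many marked visits would give a play following $\mathbf u_i$ with $\Lin\le m\le\Lout$, contrary to \eqref{eq:win}. The resulting function is $\V_{i,m}$.

For odd $p$, use instead the edges with $\lin_i(w)=\lout_i(x)=0$ and $c_i(x)\le p$, and mark $x$ if $c_i(x)=p$. A path with infinitely many marked visits would give a non-accepting play with $\Lin=\Lout=0$, again contrary to \eqref{eq:win}. The resulting function is $\Rk_{i,p}$.
\end{proof}

Both parts of the proof below transfer moves of these games to a lift in the same way. A step with internal input $w$ may \emph{request}, on an edge $e$, any symbol $(e,C)$ such that $C$ contains a point within distance $\eta$ of $w_e$. In the $(n,\eta+\varepsilon)$-lift, the request can be served by reading any entry that displays $(e,C)$, because the output of that entry is within $\eta+\varepsilon$ of $w_e$. In a play of $G_i(r)$, with $r$ constant on cells, we always request on each edge the cell of a minimizer in \eqref{eq:in}. The largest level requested in a step is then $\lin_i(w)$.

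\subsection{Centralized Policies}
\begin{proof}[Proof of Theorem \ref{thm:converse} under \textup{(a)}]
By Lemma \ref{lem:game}, it suffices to find $r:\Sigma\to[0;M]\cup\{\infty\}$ such that the controller wins every $G_i(r)$ from all initial states. Suppose there is none. By determinacy, for each $r$ there are a type $i_r$, an initial state $x_r$ of that type, and a strategy $\sigma_r$ with which the opponent wins $G_{i_r}(r)$ from $x_r$. We construct a fair delay-free run that defeats the given centralized policy.

\emph{Construction.} For each $r$, reserve a \emph{team} of $M+1$ nodes of type $i_r$ with initial state $x_r$. There are $(M+2)^M$ gradings, so the teams can be taken disjoint. The remaining nodes are never active and never read.

The environment maintains an ordered list of all symbols displayed so far by team nodes, and an integer $t\in[0;M]$. Each listed symbol has a \emph{holder}, a team node whose current state displays it. Initially $t=0$, and the order and the holders are chosen arbitrarily subject to this requirement. At each time, the environment proceeds as follows.
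\begin{enumerate}
\item It forms the grading with $r(a)=\max\{\operatorname{pos}(a)-t,0\}$ for listed symbols, where positions start at $1$, and $r(a)=\infty$ for the others. It activates one node $v$ of team $r$ that is not a holder. Such a node exists because there are at most $M$ holders.
\item It answers the input chosen for $v$ by the move $(w,x')$ that $\sigma_r$ prescribes for the history of $v$. Each request is served by reading the current state of the holder of the requested symbol.
\item It appends to the list any new symbols displayed by $x'$. It sets $t$ to the largest position of a symbol displayed by $x'$, or to $0$ if there is none. It then moves the symbols displayed by $x'$ to the front, keeping the order of the others, and makes $v$ their holder.
\end{enumerate}

These steps are well defined. A node of team $r$ moves only when the current grading is $r$, so by induction its history is a play of $G_{i_r}(r)$ following $\sigma_r$. All symbols it has displayed are listed and hence have finite level, so this play has not ended. Since $\sigma_r$ is winning, it provides a move. The requested symbols have finite level, so they have holders. Finally, holders never move, so they keep displaying their symbols. The run is delay-free.

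\emph{Behavior of the list.} Let $I$ be the set of symbols moved to the front infinitely often, and $D$ the set of all other symbols that are ever listed. From some time on, the list is complete, no symbol of $D$ is moved, $I$ occupies the first $|I|$ positions, and $t\le|I|$. Moreover, $t=|I|$ infinitely often. This is clear if $I=\emptyset$. Otherwise, the symbol in position $|I|$ stays there until it is next moved, and that move sets $t=|I|$.

Write $r^*=\max_{a\in I}r(a)$. At all late times the current grading has $r^*=|I|-t$. Hence every grading used infinitely often satisfies
\begin{equation}\label{eq:gap}
r(a)>r^*\qquad\text{for all }a\in D.
\end{equation}
As there are finitely many gradings, at least one grading used infinitely often has $r^*=0$.

Let $v$ be a node that is active infinitely often, and let $r$ be the grading of its team. The symbols that recur in its local run belong to $I$, so $\Lout\le r^*$. Its play follows $\sigma_r$ and therefore violates \eqref{eq:win}. Consequently,
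\begin{equation}\label{eq:chain}
\Lin\le\Lout\le r^*.
\end{equation}

\emph{Fairness.} By \eqref{eq:gap} and \eqref{eq:chain}, each node requests symbols of $D$ only finitely often. In a delay-free run, an entry can be read infinitely often only if it is the last entry of a finite local run. A node with a finite local run eventually holds no symbol of $I$, since each such symbol passes to an active node infinitely often. After that it is read only to serve requests for $D$. So it is read finitely often, and the run is fair.

\emph{Violation.} Choose a grading with $r^*=0$ that is used infinitely often. Some node of its team is active infinitely often, and by \eqref{eq:chain} its play has $\Lin=\Lout=0$. Since this play violates \eqref{eq:win}, the local run of the node is not accepting. This contradicts (a).
\end{proof}

\subsection{Decentralized Policies}
\begin{proof}[Proof of Theorem \ref{thm:converse} under \textup{(b)}]
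Let $(\rho_i)$ be the given policy. A \emph{trace} is a finite or infinite trajectory of a single subsystem $\sys_i$ under $\rho_i$, starting in $X_{i0}$, together with its internal inputs and a request on each incoming edge at each step.

\emph{The grading.} Choose distinct symbols $a_1,\ldots,a_s$, for as long as possible, such that $a_l$ is displayed by the last state of a finite trace $\xi_l$ whose requests lie in $\{a_1,\ldots,a_{l-1}\}$. Traces with no steps are allowed. Let $A=\{a_1,\ldots,a_s\}$. By maximality, a trace whose requests lie in $A$ displays only symbols of $A$.

For $J\subseteq A$, a \emph{$J$-trace} is an infinite trace with all requests in $A$ and all but finitely many in $J$. Let $\Phi(J)\subseteq A$ be the set of symbols displayed infinitely often by some $J$-trace. The map $\Phi$ is monotone, so the sets $A_k=\Phi^k(A)$ decrease, and $A_{L+1}=A_L$ for some $L\le M$. Define
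\[
r(a)=\min\{m\in[0;L]\mid a\in A_{L-m}\}.
\]
Then $r(a)\le m$ if and only if $a\in A_{L-m}$, for $m\in[0;L]$.

\emph{Every $A_L$-trace $\zeta$ is accepting.} We embed $\zeta$ in a fair synchronous run. At time $0$, start one \emph{base node} of each type, and let these nodes run as the network $\sys$.

For $l=1,\ldots,s$ in turn, start a new node and let it follow $\xi_l$, finishing each trace before beginning the next. Call the entry at which $\xi_l$ ends the \emph{stored entry} for $a_l$. The requests of $\xi_l$ are served by earlier stored entries. After finishing its trace, the node reads the current states of the base nodes forever.

Next, start a node that follows $\zeta$. At the same time, for each $a\in A_L=\Phi(A_L)$, start a node $v_a$ that follows an $A_L$-trace displaying $a$ infinitely often. When one of these nodes requests $a$, it reads the latest entry of $v_a$ that displays $a$. If $a\notin A_L$, or if there is no such entry yet, it reads the stored entry for $a$.

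This uses at most $1+M_i+M_i+1\le n$ nodes of type $i$. Any others start at time $0$ and read the current states of the base nodes. The run is synchronous and follows $(\rho_i)$. Stored entries are read finitely often, because only finitely many requests lie outside $A_L$ and each $v_a$ eventually displays $a$. Every other entry that is read is eventually replaced by a later one. So the run is fair, and $\zeta$ is accepting by (b).

\emph{The policy $\rho_i$ wins $G_i(r)$ from $X_{i0}$.} A play following $\rho_i$ is a trace with requests in $A$. It displays only symbols of $A$, so the controller does not lose in finite time. An infinite play with $\Lin=m$ is an $A_{L-m}$-trace, so the symbols it displays infinitely often lie in $A_{L-m+1}$. If $m\ge1$, this gives $\Lout\le m-1$. If $m=0$, it gives $\Lout=0$, and the play is accepting by the previous step. Thus \eqref{eq:win} holds, and Lemma \ref{lem:game} finishes the proof.
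\end{proof}

The next two examples, both with $\eta=0$, show the limits of the theorem.

\begin{example}[Copies are needed]\label{ex:copies}
Let $\sys_1$ start anywhere in $[1;M]$, keep its state, and send it to $\sys_2$. Let $\sys_2$ record the set of values it has read, starting from the empty set. The only state of nonzero priority is the full set, which has priority $1$. The specification holds in every lift with $n<M$. It fails in a fair run with $n=M$, so no local control barrier functions exist. Hence the bound in (b) is asymptotically optimal within a factor of two, and there is no converse for the single network $\sys$.
\end{example}

\begin{example}[The two hypotheses cannot be mixed]
Let $\sys_1$ have dynamics $x^+=u\in\{0,1\}$, initial state $0$, and priority $0$, and let it send its state to $\sys_2$. Let $\sys_2$ start in either state $s\in\{0,1\}$, of priority $1$. It stays there while it reads $s$, and otherwise moves to an absorbing state of priority $0$.

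A centralized policy can apply $u=1$ everywhere until no copy of $\sys_2$ is in state $0$, and $u=0$ afterwards. By fairness, this enforces the specification on the synchronous runs of every lift. Under a decentralized policy, however, $\sys_1$ sends some value $s$ infinitely often, independently of $\sys_2$. The environment can start $\sys_2$ in state $s$ after the first occurrence and always deliver the latest occurrence. This run is fair and violates the specification. So centralized control of synchronous runs does not imply that local functions exist.
\end{example}

\subsection{Computation of Local Control Barrier Functions}
For finite subsystems, the characterization turns a question about infinitely many networks into a finite search.

\begin{corollary}
Let $\eta=0$, and let all subsystems be finite and given by explicit tables. Deciding the equivalent statements of Corollary \ref{cor:equiv} is NP-complete.
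\end{corollary}
\begin{proof}
By Theorem \ref{thm:converse}, it suffices to guess a grading of depth at most $M$, the sets $K_i$, the policies, and rankings below $|X_i|$, and to check (B1)--(B4). Rankings for priorities that do not occur can be taken to be zero. So the problem is in NP.

For hardness, take a 3-CNF formula. For each variable, use a subsystem with states $\{0,1,2\}$, initial state $2$, priority $0$, and dynamics $x^+=u\in\{0,1\}$. For each clause, use a two-state subsystem that reads the states of its variables. It moves permanently from priority $0$ to priority $1$ when the values read are Boolean and falsify the clause. A satisfying assignment gives constant policies that enforce the specification in all lifts. Conversely, if the specification is enforced in $\sys$, the variable states at time $1$ satisfy the formula.
\end{proof}

For continuous state sets, robustness to state perturbations gives finite-valued certificates. Let $X_i$ be a metric space and $\mu>0$. Define $f_i^\mu(x,u,w)$ as the set of states within distance $\mu$ of some point of $f_i(\tilde x,u,w)$, for some $\tilde x$ within distance $\mu$ of $x$.

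\begin{proposition}\label{prop:finite}
Let each $X_i$ be totally bounded, and let the hypotheses of Theorem \ref{thm:converse} hold with $f_i^\mu$ in place of $f_i$. Then its conclusion holds for the original subsystems, with integer rankings, and with all functions and policies constant on the parts of a finite partition of $X_i$.
\end{proposition}
\begin{proof}
Take the grading and the local functions for the maps $f_i^\mu$. Partition $X_i$ into finitely many sets of diameter at most $\mu$ on which $c_i$, $\lout_i$, and membership in $X_{i0}$ are constant. Let $\pi$ send each state to a fixed representative of its part. If $x'\in f_i(x,u,w)$, then $\pi(x')\in f_i^\mu(\pi(x),u,w)$. Hence the compositions of $\B_i$, $\mathbf u_i$, and the rankings with $\pi$ satisfy (B1)--(B4) for $f_i$. Each new ranking takes finitely many values, which we replace by integers in the same order.
\end{proof}

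\section{Case Studies}
We use the two models of \cite{JSZ}, with liveness requirements added. In both, $\eta=0$ and the certificates do not depend on $N$.

\subsection{Room Temperature Control}\label{sec:rooms}
Consider a ring of $N\ge3$ rooms. Let $z$ be the deviation of a room's temperature from $21.5\,^\circ$C, and let $w_1,w_2$ be the deviations of its neighbors. With the parameters of \cite{JSZ},
\[
z^+=0.9z+0.05(w_1+w_2)-0.008(z+6.5)+0.0036\,u\,(33.5-z),\qquad u\in[0,1].
\]
Starting from $|z|\le1$, each room must stay in this range and eventually remain in $|z|\le0.2$. It must also visit each of the regions $z\ge0.1$ and $z\le-0.1$ infinitely often.

Append a state $s\in\{-1,1\}$, with $s^+=-s$ if $sz\ge0.1$ and $s^+=s$ otherwise. The priority is $3$ if $|z|>0.2$, it is $2$ if $|z|\le0.2$ and $sz\ge0.1$, and it is $1$ otherwise. For $|z|\le1$, choose
\[
\mathbf u(z,s)=\frac{0.04s^++0.008(z+6.5)}{0.0036(33.5-z)}.
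\]
The numerator lies in $[0.004,0.1]$ and the denominator is at least $0.117$, so this input is admissible. It gives $z^+=0.9z+0.05(w_1+w_2)+0.04s^+$.

Note that $s^+z<0.1$ always holds. If $|z|,|w_1|,|w_2|\le a$ with $a\in[0.2,1]$, it follows that
\[
-a+0.04\le s^+z^+\le0.13+0.1a\le a-0.04 .
\]
So Lemma \ref{lem:scalar} applies with $L=20$ and
\[
\lambda_i(z,s)=r_e(z)=\min\{m\in[0;20]\mid|z|\le0.2+0.04m\}.
\]
Condition (B4) concerns only $|z|,|w_1|,|w_2|\le0.2$. There priority $3$ does not occur, so we take $\Rk_{i,3}=0$. At priority $1$ we have $s^+=s$ and $sz^+-sz>-0.01-0.02+0.04=0.01$, so we take $\Rk_{i,1}=\lfloor100(1-sz)\rfloor$. Parts (i) and (ii) of Theorem \ref{thm:sound} give all the requirements, under any fair delays.

A grading of depth $0$, that is, an invariant assumption on the neighbors, would not suffice. The initial value $-1$ would have level $0$, so (B2) and (B4) would force acceptance under the constant input $w_1=w_2=-1$. Under that input, $z\le0$ implies $z^+\le0.8884z-0.0314<0$ for every $u$.

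\subsection{Controlled Kuramoto Oscillators}
Write $z_i=\theta_i-\pi/2$ for the shifted phases. The model is
\[
z_i^+=z_i+0.2+\frac{0.2}{N}\sum_{j=1}^N\sin(z_j-z_i)+u_i,\qquad u_i\in\{-0.6,-0.5,\ldots,0.6\}.
\]
Starting from $|z_i|\le\pi/12$, we require that $|z_i|\le0.27$ always and $|z_i|\le0.1$ from some time on. The first requirement implies the avoidance property imposed in \cite{JSZ} for this initial region. For the second, assign priority $1$ to $|z_i|>0.1$ and priority $0$ to the rest.

For $|z_i|\le0.27$, let $\mathbf u_i(z_i)$ be an input nearest to $-(z_i+0.2)$. If all $|z_j|\le a\le0.27$, then $|z_i^+|\le0.05+0.4a$. Put $(\beta_0,\beta_1,\beta_2,\beta_3)=(0.1,0.12,0.16,0.27)$, so that $0.05+0.4\beta_m\le\beta_{\max\{m-1,0\}}$ for each $m$. Lemma \ref{lem:scalar} applies with $\lambda_i(z)=r_e(z)=\min\{m\mid|z|\le\beta_m\}$, and (B4) holds with $\Rk_{i,1}=\lambda_i$. Theorem \ref{thm:sound} gives both requirements for every $N$.

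\section{Conclusion}
We extended the compositional construction of control barrier functions to $\omega$-regular specifications on the subsystems. We then showed that the local functions are necessary for control that tolerates replication of the subsystems with fair rewiring and scheduling, even if the controller is centralized and has unlimited memory. The converse is exact for finite output sets and holds with an arbitrarily small margin for bounded ones. The number of copies it uses is optimal up to a constant factor for decentralized policies. We do not know whether an exponential number is needed for centralized ones.

\end{document}
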